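# Causal Discovery over Labeled DAGs with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-specific independencies can orient causal edges that ordinary conditional independencies leave open. Hyttinen et al. (2018) exploited this for fully observed labeled directed acyclic graphs (LDAGs) and posed the extension to latent variables. We give sound and complete procedures for that extension and determine its exact complexity. The input is the table of all context-specific independence tests on the observed variables. The question is whether one variable causes another in every LDAG that produces the table. Without latent variables the problem takes polynomial time. With latent confounders it is coNP-complete. When labels may also depend on latent variables, it is decidable and complete for co-2NEXP. The two lower bounds hold with only 21 and 10 observed variables. In particular, every complete method for general LDAGs needs time doubly exponential in a power of the table size, with no complexity assumption.

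**Keywords:** causal discovery; latent variables; context-specific independence; labeled DAGs; computational complexity.

## 1. Introduction

A context-specific independence (CSI) is a statement such as $X\perp Y\mid Z=0$, which may hold although $X\perp Y\mid Z=1$ fails (Boutilier et al., 1996). Labeled DAGs (Pensar et al., 2015) represent such statements by marking each edge with the contexts in which it is inactive.

Hyttinen et al. (2018) showed that labels affect causal discovery in two ways. They make the collider rule of the PC algorithm unsound, and they supply new orientations, which their LPC algorithm uses. They closed by proposing the same program for systems with latent variables. For unlabeled graphs that step succeeded: the FCI algorithm (Spirtes et al., 2000) has a short, complete list of orientation rules (Zhang, 2008). For LDAGs it is not clear in advance that any complete algorithm exists, because the number, the domains and the labels of the latent variables are all unbounded.

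We show that complete algorithms exist, and we find their exact cost (Table 1). The algorithm receives the correct result of *every* CSI test, and time is measured in the size of this table. The lower bounds therefore owe nothing to sampling error, missing tests or the number of conditioning sets. Nor do they come from a search over graphs on the observed variables, whose number is a constant.

| Latent variables | Is $X$ a cause of $Y$ in all models of the table? | Observed variables in the lower bound |
|---|---|---|
| none | polynomial time | |
| confounders only | coNP-complete | 21 |
| unrestricted | co-2NEXP-complete | 10 |

Table 1: The complexity of complete causal discovery from CSIs.

Section 2 states the problem and the main theorem, and Section 3 develops the separation criterion used in the proofs. Section 4 gives the complete procedures. Sections 5 and 6 give the matching lower bounds. Section 7 discusses related work and Section 8 concludes. Longer proofs are in Appendix A.

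## 2. Labeled DAGs with Latent Variables

Each variable $X$ has a finite number $d(X)\ge2$ of values. A *context* $s$ assigns values to a set $S$ of nodes, and $t\supseteq s$ means that $t$ extends $s$. The letter $v$ denotes an assignment to all nodes.

In an LDAG, the label on an edge $Z\to W$ is a set of assignments to the other parents of $W$. At each of these, the rows of the conditional probability table (CPT) of $W$ that differ only in $Z$ must coincide. The resulting classes of equal rows are the *stages* of $W$. Every stage has its own freely chosen distribution. The *context-specific DAG* $G_v$ contains $Z\to W$ iff changing $Z$ alone in $v$ can change the stage of $W$.

It is convenient to allow any partition of the rows into stages, and we call the result a *staged network*. Labeling each of its edges exactly where that edge is absent gives an LDAG with the same graphs $G_v$. Indeed, the new stages refine the old ones, and an absent edge is absent in both. All properties studied here depend only on the graphs $G_v$ (Theorem 4), so we may specify LDAGs by arbitrary partitions.

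Let $\mathcal O$ be the set of $n$ observed nodes; the other nodes are latent. There are $N=\prod_{X\in\mathcal O}(d(X)+1)$ contexts over subsets of $\mathcal O$. A CSI is *implied* if it holds for all parameter values. The *table* of a network records whether $X\perp Y\mid s$ is implied, for each such context $s$ and all distinct $X,Y\in\mathcal O\setminus S$. Written as one graph per context, it has size between $N$ and $O(n^2N)$. A statement that conditions on whole variables is a conjunction of table entries.

**Assumption 1 (Faithfulness)** *Every CSI of the observed distribution is implied by the generating LDAG.*

A CSI is a system of polynomial equations in the parameters, so this holds for almost all parameter values. Under Assumption 1, exact tests return the table.

**Definition 1 (Cause)** *$X$ is a cause of $Y$ if some $G_v$ has a directed path from $X$ to $Y$.*

By Section 3, this says exactly that $P(Y\mid do(x))$ varies with $x$ for almost all parameter values.

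We consider three classes of LDAGs.

- $\mathcal C_0$ has no latent nodes.
- $\mathcal C_1$ has latent *confounders*: the latent nodes have no parents, and $G_v$ does not depend on their values.
- $\mathcal C_2$ contains all LDAGs, so latent nodes may also act as contexts.

The problem CAUSE$(\mathcal C)$ takes a table and a pair $X,Y$. It asks whether $X$ is a cause of $Y$ in every member of $\mathcal C$ with that table. A sound and complete discovery method must answer this question, and also the question with "every" replaced by "no". Below, 2NEXP is nondeterministic time $2^{2^{\mathrm{poly}}}$.

**Theorem 2 (Main theorem)**

*(a) CAUSE$(\mathcal C_0)$ is solvable in polynomial time.*

*(b) CAUSE$(\mathcal C_1)$ is coNP-complete, already for $n=21$.*

*(c) CAUSE$(\mathcal C_2)$ is co-2NEXP-complete, already for $n=10$.*

*The upper bounds also hold with "no" in place of "every". The lower bounds hold for tables that are guaranteed to come from a member of the class.*

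## 3. An Exact Separation Criterion

Give every stage $\sigma$ an independent *noise* $u_\sigma$, drawn from the distribution of that stage. The network runs in topological order, and each node takes the noise of its current stage as its value.

For a context $s$, let $W_s(u)$ be the value computed at $W$ when the children of the nodes in $S$ read the values given by $s$. This is also defined for $W\in S$, and assigning $W$ itself does not change it. Induction along the order gives, for $X,Y\notin S$,
$$\{X=x,\,Y=y,\,S=s\}=\{X_s=x,\ Y_s=y,\ W_s=s[W]\text{ for all }W\in S\}.\tag{1}$$
The *support* $T(F)$ of a function $F$ on a product set is the set of coordinates on which $F$ depends.

**Lemma 3** *Let $Z\notin S$ and $Z\ne W$.*

*(i) $T(W_{s,z})\subseteq T(W_s)\subseteq T(Z_s)\cup\bigcup_{z'}T(W_{s,z'})$.*

*(ii) The functions $W_{s,z}$ coincide for all $z$ iff $T(W_s)$ contains no stage of $Z$. They then equal $W_s$. This happens whenever $T(Z_s)\cap T(W_s)=\emptyset$.*

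**Proof** Setting all noises of $Z$ to $z$ turns $W_s$ into $W_{s,z}$. Also, $W_s(u)=W_{s,z}(u)$ for $z=Z_s(u)$. These two facts give everything but the last sentence. For that, a stage of $Z$ in $T(W_s)$ must be attainable under $s$, and so it lies in $T(Z_s)$. ■

Two nodes $X,Y$ are *linked under $s$* if $T(X_s)$ meets $T(Y_s)$. A *chain* is a sequence of consecutively linked nodes whose interior nodes lie in $S$. Let $\mathrm{an}_s(W)$ consist of $W$ and all nodes that have a directed path to $W$ in some $G_v$ with $v\supseteq s$, where all nodes of the path except $W$ lie outside $S$.

**Theorem 4** *In every staged network:*

*(i) $T(W_s)$ contains a stage of $Z$ iff $Z\in\mathrm{an}_s(W)$.*

*(ii) $X$ and $Y$ are linked under $s$ iff $\mathrm{an}_s(X)$ meets $\mathrm{an}_s(Y)$.*

*(iii) $X\perp Y\mid s$ is implied iff no chain joins $X$ and $Y$.*

The proof is in Appendix A. It also shows that two sets of nodes are independent given $s$ when no chain joins them. So the table determines all implied CSIs among the observed variables.

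**Corollary 5**

*(i) If $X\perp Y\mid s$ is implied and $t\supseteq s$, then $X,Y$ are not linked under $t$, and $Y_{t,x}=Y_t$ if $t$ leaves $X$ unassigned. If $X$ is not a cause of $Y$, this equality holds for every $t$ that leaves $X$ unassigned.*

*(ii) If the table has $Z\perp X$, $\ X\perp Y\mid Z=z$ and $X\not\perp Y\mid Z=z'$, then $Z$ is a cause of $Y$.*

**Proof** Part (i) combines Theorem 4 and Lemma 3. In (ii), $Z$ is never linked to $X$, and $X_z=X_{z'}$. The support of this function thus meets $T(Y_{z'})$ and misses $T(Y_z)$. Hence $Y_z\ne Y_{z'}$. ■

We use part (i) throughout without further mention. Part (ii) is an orientation rule that is sound under arbitrary latent variables. It needs three observed variables, a case in which FCI can establish no cause.

## 4. Complete Learning Procedures

This section proves the upper bounds of Theorem 2.

### 4.1 No Latent Variables

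For an order $\pi$ of $\mathcal O$, let $G^\pi$ be the complete DAG along $\pi$. Label $Z\to W$ with those assignments $t$ to the other predecessors of $W$ for which the table has $Z\perp W\mid t$. By Theorem 4, an LDAG with this table and topological order $\pi$ has the same stages as $G^\pi$.

Suppose that the table comes from $G\in\mathcal C_0$. The positive distributions of $G$ satisfy the labels of $G^\pi$, and a positive distribution determines its parameters smoothly. So $G^\pi$ has at least as many free parameters as $G$. If the numbers are equal, the distributions of $G$ fill an open set of parameters of $G^\pi$. The two networks then satisfy the same polynomial identities and have the same table. Conversely, any $G^\pi$ with this table can play the role of $G$. Thus the valid orders are exactly those that minimize the number of parameters.

This number is a sum of terms, each depending on a node and its set of predecessors. The valid orders are therefore the shortest paths through the lattice of the $2^n\le N$ subsets of $\mathcal O$, as in Silander and Myllymäki (2006). Computing the table of one minimizer tests whether any $G$ exists.

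If $P$ is the set of predecessors of $X$, then $X$ causes $Y$ iff $Y\notin P$ and $X\not\perp Y\mid t$ for some assignment $t$ to $P$. It thus suffices to inspect the steps $P\to P\cup\{X\}$ that lie on shortest paths. This proves (a).

### 4.2 Latent Confounders

Let $G\in\mathcal C_1$. For each observed $W$, put two assignments to $\mathcal O$ in the same *block* if they give $W$ the same stage for all latent values. An edge $Z\to W$ between observed nodes is present iff changing $Z$ can change the block. The latent parents of $W$ in $G_v$ depend only on the block.

Discard the latent nodes. For each pair of blocks of distinct nodes that had a common latent parent, add a new binary latent root. Let the stage of $W$ be its block together with the values of the roots attached to that block.

The paths between observed nodes are unchanged. So are the links, since two paths that leave a latent node through the same child already have that child in common. The new network thus has the same table and the same causes.

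It is described by an order, $n$ partitions and a list of pairs of blocks, which takes space polynomial in $N$. It has at most $N$ distinct graphs $G_v$, so Theorem 4 gives its table in polynomial time. A counterexample to either causal claim is therefore an NP certificate. One SAT instance of size polynomial in $N$ decides each claim.

### 4.3 Unrestricted Latent Variables

Let $G\in\mathcal C_2$. We shrink it in three steps, each of which preserves the table and the causes.

First, replace the latent nodes by their noises, now treated as latent roots. The stage of an observed node is a function of these roots and of the earlier observed nodes. All functions $W_s$, for observed $W$ and $s$, remain the same.

Second, merge two roots into one tuple-valued root whenever they belong to exactly the same supports $T(W_s)$. This preserves all links and leaves at most $2^{nN}$ roots.

Third, choose two paths witnessing each link and one path witnessing each cause, each with its context $v$. There are at most $3n^2N$ such paths. For every root, keep only the values that occur in these contexts. For each path that starts at the root, also keep a value that changes the stage of the next node. Delete roots left with at most one value. The chosen paths survive, and no $G_v$ gains an edge.

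Each root now has at most $6n^2N$ values, so there are at most $N(6n^2N)^{2^{nN}}$ full contexts. We can guess such a network and check it by Theorem 4 in doubly exponential time. This proves the upper bound in (c). Enumerating these networks is a sound and complete discovery algorithm for all LDAGs.

## 5. Hardness with Latent Confounders

It is NP-complete to decide whether a graph $H$ of maximum degree four is 3-colorable (Garey et al., 1976). We may assume that $H$ has no $K_5$ component. Brooks' theorem then gives a proper 4-coloring $f_0$, computable in polynomial time (Lovász, 1975). Let $V_1,\dots,V_4$ be its classes, padded with isolated vertices to size at least two.

The 21 observed variables are $C\in\{1,2,3,4\}$, the binary variables $E,Q,K,Z$, and, for $i=1,\dots,4$, an *address* $A_i\in V_i$ and binary $M_i,P_i,Y_i$. Table 2 defines a network for each proper 4-coloring $f$. Every symbol $\ell$ is a binary latent root, and $\ell_{ab}=\ell_{ba}$. The stage of a node is the list of values that it reads.

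| Node | Reads |
|---|---|
| $C,E,A_i$ | nothing |
| $Q$ | $\ell_{QK},\ell_{QZ},\ell_{Q1},\dots,\ell_{Q4}$ |
| $K$ | $C,\ \ell_{QK}$, and $\ell_a$ for all vertices $a$ with $f(a)=C$ |
| $Z$ | $C,\ \ell_{QZ}$ |
| $M_i$ | $K,\ \ell_{Mi}$ |
| $P_i$ | $E$; then $Q$ if $E=0$, and $M_i$ if $E=1$ |
| $Y_i$ | $A_i,P_i,\ell_{Mi},\ell_{Qi}$; for $a=A_i$, also $\ell_a$ and all $\ell_{ab}$ with $b\notin V_i$ not adjacent to $a$ |

Table 2: The base network for a coloring $f$.

In $G_f^{\to}$, the node $Z$ also reads $K$ when $C=4$. In $G_f^{\leftarrow}$, instead, $K$ also reads $Z$ when $C=4$. Both networks belong to $\mathcal C_1$. Their table shows that $Y_i$, at each address, is confounded with $K$ at some value of $C$. It does not show at which value.

**Lemma 6** *All networks $G_f^{\to}$, and all networks $G_f^{\leftarrow}$ in which $f$ avoids color 4, have the same table.*

**Lemma 7** *If $K$ is not a cause of $Z$ in some staged network with this table, then $H$ is 3-colorable.*

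**Proof of Theorem 2(b)** Compute the table of $G_{f_0}^{\to}$ as in Section 4.2. If $H$ has a 3-coloring $f$, then $G_f^{\leftarrow}$ has this table, and in it $Z$ causes $K$. Otherwise $K$ causes $Z$ in every network with this table. ■

The reduction also shows that ruling out "$Z$ causes $K$" is coNP-hard. Its CPTs are decision trees, and its context variables $C,E,A_i$ are unconfounded roots. The bound therefore persists when the contexts are known to be randomized experimental settings.

**Corollary 8** *Let all observed variables have at most four values. Then CAUSE$(\mathcal C_1)$ is solvable in time $2^{2^{O(n)}}$. Under the exponential time hypothesis it is not solvable in time $2^{2^{o(n)}}$.*

**Proof** The upper bound follows from $N\le5^n$. For the lower bound, pad each $V_i$ to a power of two and replace $A_i$ by its bits. The proofs of Lemmas 6 and 7 apply unchanged. A graph with $r$ vertices now gives $n=O(\log r)$. The hypothesis excludes time $2^{o(r)}$ for 3-coloring at degree four, by sparsification (Impagliazzo et al., 2001) and the linear-size reductions of Garey et al. (1976). ■

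## 6. Hardness with Latent Contexts

We first isolate a combinatorial problem about supports, and then encode it in a table.

### 6.1 Source Satisfiability

**Definition 9** *An instance of SOURCES consists of Boolean variables, a circuit $\Phi$ over them, a set of pairs of distinct variables declared* apart*, and a set of* demanded *variables. A solution assigns to the variables Boolean functions on a common finite product set such that:*

- *$\Phi$ is true at every point;*
- *apart variables have disjoint supports;*
- *no demanded variable is identically zero.*

**Lemma 10** *SOURCES is 2NEXP-hard.*

The point is that $k$ apart pairs can force $2^k$ independent bits. The functions in a solution then have doubly exponentially many inputs.

### 6.2 A Clause Form

Given an instance of SOURCES, replace each variable $e$ by two *shares* $e^0,e^1$. Add a *flag* $e^*$ if $e$ is demanded. Shares and flags are the *primary* variables. Form the circuit stating that $\Phi$ holds for the values $e^0\oplus e^1$, and that each $e^*$ implies $e^0\oplus e^1$.

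Convert this circuit to clauses with one *auxiliary* variable per gate (Tseitin, 1968). Each clause contains an auxiliary variable and, after repeating literals, has three literals. Append one new variable $w$ to every clause as its fourth literal. Call these clauses *proper*.

Let $\mathcal A$ be the set of all variables now present. For each $a\in\mathcal A$, add the tautology $\tau_a=(a,\neg a,\neg a,a)$. Declare shares apart when their original variables were apart. Declare $w$ apart from every primary variable.

A *realization* consists of a finite product set with points $h$, a Boolean function $f_{a,c}(h)$ for each variable $a$ and clause $c$, and a set $\Gamma_c$ of coordinates for each clause. It must satisfy:

- **(R1)** Every $f_{a,c}$ is nonconstant.
- **(R2)** Under the functions $f_{\cdot,c}$, clause $c$ is true at every $h$. Its first and last literals are both true at some $h$.
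- **(R3)** $\Gamma_c\supseteq T(f_{a,c})$ if $a$ occurs in $c$. Moreover, $\Gamma_c$ misses $T(f_{a,c})$ iff $c=\tau_{a'}$ with $a'$ apart from $a$.

A realization is *uniform* if $f_{a,c}$ does not depend on $c$.

**Lemma 11**

*(i) A realization always exists.*

*(ii) If the instance has a solution, then a uniform realization exists.*

*(iii) Suppose that nonconstant Boolean functions $f_a$, $a\in\mathcal A$, on a product set satisfy all clauses, and that apart variables have disjoint supports. Then the instance has a solution.*

### 6.3 A Network with Ten Observed Variables

The variable $C$ ranges over the clauses. The variable $A$ ranges over $\mathcal A\cup\{\mathbf 0,\mathbf 1\}$, where we set $f_{\mathbf 0,c}\equiv0$ and $f_{\mathbf 1,c}\equiv1$. The variables $B,D_1,D_2,E,X,Y,Z,W$ are binary. A pair $(a,b)$ stands for the literal "$a=b$".

The values $00,01,11,10$ of $D=(D_1,D_2)$ are numbered $j=1,2,3,4$. Put $\mathrm{pos}(j,y)=j-1+y$ for odd $j$, and $\mathrm{pos}(j,y)=j-y$ for even $j$. Changing $y$ thus moves between positions $j-1$ and $j$. Two pairs $(j,y)$ with the same position differ only in one bit of $D$.

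Table 3 defines a network for each realization. Its latent roots are the coordinates $h_i$ of $h$, a bit $\lambda$, and a bit $\ell_c$ for each clause.

| Node | Stage |
|---|---|
| $A,B,D_1,D_2,E,Z$ | constant |
| $C$ | $\lambda$ |
| $X$ | $A,B,D$, and all $\ell_c$ such that $(A,B)$ is not literal number $D$ of $c$ |
| $Y$ | $*$ if $E=0$; otherwise $0$ if $\beta=0$, and $(1,\lambda)$ if $\beta=1$ |
| $W$ | $(C,\ell_C,\gamma)$ |

Table 3: The network for a realization.

Here $\beta=B$ if $X=0$, and $\beta=f_{A,C}(h)$ if $X=1$. To define $\gamma$, evaluate clause $C$ under $f_{\cdot,C}(h)$. Let $\nu$ count the true literals among its first $\mathrm{pos}(D,Y)$ literals. Then
$$\gamma=\begin{cases}0&\text{if }\nu=0,\\(\infty,Z)&\text{if none of the remaining literals is true},\\(\nu,Z,h[\Gamma_C])&\text{otherwise.}\end{cases}$$

At $E=1$, the edge $X\to Y$ is present iff the literal $(A,B)$ is false. The edge $Y\to W$ is present iff literal number $D$ of $C$ is true. When these are the same literal, the two edges never occur together. This is the mechanism in Figure 1(a) of Hyttinen et al. (2018), now with a latent context.

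**Lemma 12** *All realizations give the same table. It is computable in polynomial time from the instance.*

**Lemma 13** *If $C$ is not a cause of $Y$ in some staged network with this table, then functions as in Lemma 11(iii) exist.*

**Proof of Theorem 2(c)** Map an instance of SOURCES to the table of Lemma 12. By Lemma 11(i), some LDAG has this table. If the instance has a solution, then a uniform realization gives a network with this table in which $C$ is not a cause of $Y$. Otherwise, by Lemmas 13 and 11(iii), $C$ causes $Y$ in every network with this table. Lemma 10 and Section 4.3 finish the proof. ■

The class co-2NEXP contains deterministic doubly exponential time. The time hierarchy theorem therefore gives an unconditional bound.

**Corollary 14** *For some $\varepsilon>0$, no deterministic algorithm solves CAUSE$(\mathcal C_2)$ in time $2^{2^{N^\varepsilon}}$, even for ten observed variables.*

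In both reductions, the network that refutes the causal claim has no corresponding directed path in its underlying DAG. Both lower bounds thus also hold with "ancestor" in place of "cause".

## 7. Related Work

Boutilier et al. (1996) gave a sufficient separation criterion for CSIs, and Hyttinen et al. (2018) gave a necessary one. Deciding which CSIs a *given* LDAG implies is coNP-hard (Corander et al., 2019). Deciding non-identifiability of an effect in a *given* LDAG is NP-hard (Tikka et al., 2019). Here the graph is unknown and all its observable CSIs are supplied.

Discovery with contexts has been studied for CStrees (Duarte and Solus, 2021), multiple regimes (Mooij et al., 2020), endogenous contexts (Günther et al., 2024) and unobserved regimes (Rabel and Runge, 2025). For mixtures of DAGs, Strobl (2019) observed that FCI can report false colliders, and Saeed et al. (2020) described its output under a compatibility condition. We know of no earlier complete procedure for LDAGs with arbitrary latent variables.

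The closest lower bound we know is that of Wang and Zhou (2026). They prove that complete orientation of a partial ancestral graph under background knowledge is NP-hard in the number of nodes. Our bounds use no background knowledge and a fixed number of observed nodes. Makowski (2024) uses tilings to prove that conditional independence implication with bounded cardinalities is co-NEXP-hard.

Several of our tools are borrowed. The functions $W_s$ are potential outcomes (Pearl, 2009), arranged as in single world intervention graphs (Richardson and Robins, 2013). Bounds on latent domains appear in Rosset et al. (2018) and Fraser (2020). Section 5 hides confounding behind inducing paths (Verma and Pearl, 1990). SOURCES is modeled on dependency quantified Boolean formulas (Peterson et al., 2001), except that its independent coordinates are not listed in the input. Section 6 adapts the clause-versus-variable test of two-prover proofs (Fortnow et al., 1994), together with standard XOR secret sharing.

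## 8. Conclusion

All causal conclusions that follow from CSIs can be computed, even with arbitrary latent variables. However, polynomial-time orientation rules in the style of LPC or FCI cannot be complete. With confounders this holds unless P = NP, and a SAT encoding is an exact method of the right strength. With latent contexts it holds unconditionally.

These are worst-case results for exact tests and without selection bias, and the bounds with fixed $n$ use large domains. It remains open which restrictions on domains, degrees or confounding make complete discovery tractable.

## Appendix A. Proofs

**Proof of Theorem 4** (i) The cases $Z=W$ and $Z\in S$ are immediate. Otherwise, say that $Z$ *affects* $W$ under $s$ if the functions $W_{s,z}$ are not all equal. By Lemma 3(ii), we must show that this is equivalent to $Z\in\mathrm{an}_s(W)$. In this part, contexts may assign latent nodes.

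Suppose that $Z$ affects $W$ under $s$. We use induction on the number of nodes outside $S\cup\{Z,W\}$. If there are none, then $Z\to W$ is present at every $v\supseteq s$. Otherwise let $M$ be the earliest such node. If $Z$ affects $W$ under some $(s,m)$, induction applies.

If not, $W_{s,z,m}$ does not vary with $z$. Since $W_{s,z}$ is obtained by substituting $m=M_{s,z}$, the function $M_{s,z}$ varies with $z$, and $W_{s,z,m}$ varies with $m$. Hence $M$ precedes $W$, all its parents lie in $S\cup\{Z\}$, and $Z\to M$ is present at every $v\supseteq s$. Induction under $(s,z)$ supplies the rest of the path, from $M$ to $W$.

Conversely, let $Z=Z_0\to\dots\to Z_m=W$ be a suitable path in $G_v$. Let $t_i$ be $v$ with $Z_i,\dots,Z_{m-1}$ left unassigned. We show by downward induction that $Z_i$ affects $W$ under $t_i$. For $i=m-1$, two values of $Z_i$ select different noises of $W$.

For smaller $i$, choose a value $z'$ of $Z_i$ that gives $Z_{i+1}$ a stage different from its stage at $v$. Take any value $b$ of $Z_{i+1}$. By induction there is a value $a$ such that $W_{t_{i+1},a}$ and $W_{t_i,z',b}$ differ at some $u$. Neither function involves the noises of $Z_{i+1}$. Set the noises of its two stages to $a$ and $b$, respectively. Then $W_{t_{i+1}}(u)\neq W_{t_i,z'}(u)$, as required. Lemma 3 finally passes from $t_0$ to $s$.

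(ii) One direction follows from (i). For the other, let $X_s$ and $Y_s$ depend on stages $\sigma$ and $\sigma'$ of the same node $Z$, and suppose that their supports are disjoint. The event that changing $u_\sigma$ can change $X_s$ is nonempty and is determined by the coordinates in $T(X_s)$. On this event, $Z$ has stage $\sigma$ under $s$. The same holds for $\sigma'$ and $Y_s$. The two events depend on disjoint coordinates, so they intersect. Hence $\sigma=\sigma'$, a contradiction.

(iii) Suppose that there is no chain. Split $S\cup\{X,Y\}$ into the nodes reachable from $X$ by chains and the rest. The two groups have disjoint supports. By (1), $P(x,y,s)$ is a function of $x$ times a function of $y$.

Conversely, let the independence be implied. Let $F_{xy}$ be the event (1), and write its probability as
$$p_{xy}=\sum_{u\in F_{xy}}\prod_\sigma\theta_{\sigma,u_\sigma}.$$
This polynomial is nonzero and homogeneous of degree one in the parameters of each stage. The $2\times2$ minors of $(p_{xy})$ vanish on the parameter simplices, and by homogeneity they vanish identically. Unique factorization gives $p_{xy}=a_xb_y$ with polynomials $a_x,b_y$.

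By counting degrees, each stage occurs either in all $a_x$ and no $b_y$, or the other way round. So the stages split into two sides $I,J$, and $F_{xy}=F_x\times F'_y$ along this split. The event $F=\{S=s\}$ is then also a product.

Call $u$ *aligned* if all noises of each $W\in S$ equal $s[W]$. Aligned vectors lie in $F$. These noises play no role in $X_s$, in $Y_s$, or in the stage of any node under $s$. For aligned $u$, the value $X_s(u)$ is the unique $x$ with $u[I]\in F_x$. Thus $T(X_s)\subseteq I$, and likewise $T(Y_s)\subseteq J$.

Let $\sigma$ be an attainable stage of some $W\in S$, say with $\sigma\in I$. Take an aligned $u$ and change $u_\sigma$. The result lies in $F$ iff the stage of $W$ is not $\sigma$. Its $J$-part still belongs to a point of $F$, so membership depends only on its $I$-part.

Hence the event that $W$ has a given stage depends only on the side containing that stage. These events are nonempty and disjoint, so they cannot depend on opposite sides. Therefore $T(W_s)$ lies within one side, and no chain joins $X$ to $Y$. ■

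**Proof of Lemma 6** Fix $s$. Let $\mathcal K$ and $\mathcal Q$ be the sets of observed $W$ with $K\in\mathrm{an}_s(W)$ and with $Q\in\mathrm{an}_s(W)$, respectively. Every member of $\mathcal K\cup\mathcal Q$ has $\ell_{QK}$ in its set $\mathrm{an}_s$. We use repeatedly that chains can bypass a node of $S$ whose linked neighbors are pairwise linked.

In $G_f^{\to}$, only the roots $\ell_a$ can create links that depend on $f$. Each such link joins some $W\in\mathcal K$ to some $Y_i$. There are four cases.

1. *$s$ is compatible with $E=0$.* Let $R$ be the first of $Q,P_i,Y_i$ that lies in $S\cup\{Y_i\}$. Then $R$ shares $\ell_{QK}$ with $W$ and $\ell_{Qi}$ with $Y_i$. So the link is redundant.
2. *$s$ has $E=1$, and $K\notin S$.* Let $R$ be the first of $M_i,P_i,Y_i$ in $S\cup\{Y_i\}$. Then $R$ shares $K$ with $W$ and $\ell_{Mi}$ with $Y_i$. The link is again redundant.
3. *$s$ has $E=1$, $K\in S$ and $C\notin S$.* Here $\mathcal K=\{K\}$, and $K$ is linked to every $Y_i$ for every $f$.
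4. *$s$ has $E=1$ and $C=c$, and $K\in S$.* The neighbors of $K$ are $Q$ and those $Y_i$ that have an address of color $c$ compatible with $s$. Vertices of the same color are nonadjacent. So these neighbors are pairwise linked through the roots $\ell_{Qi}$ and $\ell_{ab}$, and $K$ can be bypassed.

Thus the table of $G_f^{\to}$ does not depend on $f$.

Now let $f$ avoid color 4, and compute $\mathcal K,\mathcal Q$ in the base network. There, the nodes of $\mathcal K\cup\mathcal Q$ are pairwise linked, and so are those of $\{Z\}\cup\mathcal Q$. We may assume that $s$ is compatible with $C=4$.

The edge $K\to Z$ has an effect only if $K\notin S$. It then adds $K$ and $\ell_{QK}$ to $\mathrm{an}_s(Z)$. The edge $Z\to K$ has an effect only if $Z\notin S$. It then adds $Z$ and $\ell_{QZ}$ to $\mathrm{an}_s(W)$ for all $W\in\mathcal K$. In both cases the added links are those between $Z$ and $\mathcal K$.

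If $C\notin S$, these links exist already through $C$. So the links of the two networks can differ only if $s$ has $C=4$ and exactly one of $K,Z$ lies in $S$. All differing links are then incident to that node. Its neighbors lie in $\{Z\}\cup\mathcal Q$ if it is $K$, and in $\mathcal K\cup\mathcal Q$ if it is $Z$. So it can be bypassed. ■

**Proof of Lemma 7** Theorem 4, applied to $G_{f_0}^{\to}$, gives the following entries. They hold for all values $k,q,m,p,c$ of $K,Q,M_i,P_i,C$, and for all $a\in V_i$ and $b\in V_j$ with $i\ne j$.

- **(A1)** $E$ and the addresses are marginally independent of $C,K,Z$. Also $A_j\perp Y_i$.
- **(A2)** $C\perp Q$; $\ C\perp M_i\mid k$; $\ C\perp P_i\mid k,E=1$; and $C\perp Y_i\mid E=0$.
- **(A3)** $E\perp Y_i\mid q,m,p$.
- **(A4)** $C\not\perp Y_i\mid k,E=1,a$.
- **(A5)** $Y_i\perp Y_j\mid k,E=1,c,a,b$ if $ab$ is an edge of $H$.
- **(A6)** $K\not\perp Z\mid C=4$, and $Z\perp Y_i\mid k,E=1,C=4,a$.

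Consider any staged network with these entries in which $K$ does not cause $Z$. By (A1), assigning $E$ or an address changes none of the functions of $C,K,Z$.

*Step 1: under $s=(k,E=1,a)$, the node $K$ is linked to both $C$ and $Y=Y_i$.* Write $M=M_i$ and $P=P_i$. Repeated use of Lemma 3(i) gives
$$T(Y_s)\subseteq T(Q_s)\cup T(M_s)\cup T(P_s)\cup\bigcup_{q,m,p}T(Y_{s,q,m,p}).$$
The first three sets miss $T(C_s)$ by (A2). By (A3), $Y_{s,q,m,p}$ is unchanged when $E=1$ is replaced by $E=0$. So its support misses $T(C_s)$ by the last entry of (A2).

Hence $C$ and $Y$ are not linked under $s$. By (A1), neither $C$ nor $K$ is linked to $E$ or to an address. The chain required by (A4) must therefore be $C,K,Y$.

*Step 2: let $t$ be the context $C=4$. For some $k$, under $(t,k)$ either $K$ is linked to $Z$, or $C$ is linked to both.* By (A6), one of these alternatives holds under $t$. Assigning $K$ changes neither $K_t$ nor $Z_t$. So under the first alternative any $k$ works.

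Otherwise $T(Z_t)$ misses $T(K_t)$ and meets $T(C_t)$. By Lemma 3(i), it meets $T(C_{t,k})$ for some $k$. If $K$ does not cause $C$, then $C_{t,k}=C_t$, and $C$ stays linked to $K$. If $K$ causes $C$, then $C$ does not cause $K$. In that case $K_{t,k}=K_k$ and $C_{t,k}=C_k$, and their supports meet by Step 1.

*Step 3: the coloring.* Fix this $k$, and let $a,s,Y$ be as in Step 1. The set $T(Y_s)$ meets $T(K_s)$ and misses $T(C_s)$. By Lemma 3, it meets $T(K_{s,c})$ for some color $c$, and $Y_{s,c}=Y_s$. Put $g(a)=c$. Then $K$ is linked to $Y_i$ under $(s,g(a))$.

By (A1), this link persists when another address is assigned. An edge $ab$ with $g(a)=g(b)$ would give the chain $Y_i,K,Y_j$, contrary to (A5). If $g(a)=4$, Step 2 would give a chain from $Z$ through $K$ to $Y_i$, contrary to (A6). So $g$ is a proper 3-coloring. ■

**Proof of Lemma 10** We reduce from the following tiling problem. The input is a finite set of tiles, horizontal and vertical compatibility relations, a corner tile, and $m$ in unary. The question is whether the square of side $2^{2^m}$ has a compatible tiling with the corner tile at the origin. This problem is 2NEXP-complete by the standard encoding of computations as tilings (Börger et al., 1997, Section 6.1).

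Let $k=m+2$. Two points of the square, numbered 0 and 1, are stored in bits $z_\iota$ with $\iota\in\{0,1\}^k$. The first bit of $\iota$ selects the point, the second selects a coordinate, and the rest select a binary digit. For tiles $t_0,t_1$, consider four implications:

- if point 0 is the origin, then $t_0$ is the corner tile;
- if the points are equal, then $t_0=t_1$;
- if point 1 is the right neighbor of point 0, then $(t_0,t_1)$ is horizontally compatible;
- if point 1 is the upper neighbor of point 0, then $(t_0,t_1)$ is vertically compatible.

A false premise can be refuted by at most four pairs $(\iota,z_\iota)$, and a circuit of polynomial size can check such a refutation. This is clear for the first two premises. For the others, note that $\eta=\xi+1$ holds iff three local conditions hold. The lowest digits differ. Digits $i+1$ differ exactly when digit $i$ is 1 in $\xi$ and 0 in $\eta$. The top digit does not have that pattern.

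The instance of SOURCES has the following variables.

- There are two vectors $x,x'$ of $k$ *index bits*, all pairwise apart. Each bit is forced to be nonconstant, by demanding both it and an extra variable that the circuit equates to its negation.
- There are variables $g$ and $p_{i,0},p_{i,1}$ for $i\le k$. Each $p_{i,0}$ is apart from $p_{i,1}$.
- There are demanded variables $o_0,o_1$, binary codes $t_0,t_1$, and a list of sixteen pairs (address, bit). All of these are apart from all index bits. The bits of $t_0$ are apart from $p_{1,1}$, and those of $t_1$ are apart from $p_{1,0}$.

The circuit also requires:

1. if $x=x'$, then $g=p_{i,x_i}$ for all $i$;
2. if $o_b=1$, then $g=b$;
3. for each listed pair $(\iota,b)$, if $x=\iota$ then $g=b$;
4. $t_0,t_1$ encode tiles, and for each implication either the conclusion holds or four of the listed pairs refute the premise.

Given a tiling, take the index bits and the $z_\iota$ as coordinates, and put $g=z_x$. Let $p_{i,0}=z_x$ if $x_i=0$, and let $p_{i,1}=z_{x'}$ if $x'_i=1$; each is 0 otherwise. Let $o_b$ indicate that all $z_\iota$ equal $b$. Let $t_0,t_1$ be the tiles at the two points. Let the list consist of correct pairs, chosen as a function of $z$, that refute every false premise. This is a solution.

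Conversely, take a solution. The index bits have disjoint supports. For each of them, select two assignments to its support that give the values 0 and 1. Let $u$ denote all remaining coordinates. Define $z_\iota(u)$ as the value of $g$ when the selected assignments make $x=x'=\iota$.

By requirement 1, $T(z_\iota)\subseteq T(p_{i,\iota_i})$ for all $i$. So distinct $z_\iota$ have disjoint supports. By requirement 2, each $z_\iota$ is nonconstant. Select two assignments to the support of each $z_\iota$, giving 0 and 1, and fix all other coordinates of $u$. Every pair of points is now represented exactly once.

Since $t_0$ is apart from $p_{1,1}$, it depends only on point 0. Likewise, $t_1$ depends only on point 1. The list does not depend on the index bits, so requirement 3 makes all its pairs correct. By requirement 4, the four implications hold for every pair of points. Hence $t_0$ and $t_1$ are the same function, and this function is a valid tiling. ■

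**Proof of Lemma 11** (i) Take a binary coordinate $\rho_a$ for each $a\in\mathcal A$. If $a$ is primary or $a=w$, let $f_{a,c}=\rho_a$. If $a$ is auxiliary, let $f_{a,c}=\rho_a$ when $\rho_w=1$. When $\rho_w=0$, give the auxiliary variables constant values, chosen to satisfy $c$ if $c$ is proper.

(ii) Let $(F_e)$ be a solution. Add new binary coordinates $\rho_a$ as above, except that both shares of $e$ use the same coordinate $\rho_e$. Put
$$f_{e^0}=\rho_e,\qquad f_{e^1}=F_e\oplus\rho_e,\qquad f_{e^*}=F_e\wedge\rho_{e^*},\qquad f_w=\rho_w.$$
An auxiliary variable $a$ equals $\rho_a$ when $\rho_w=1$, and it equals the value of its gate when $\rho_w=0$.

In both constructions each $f_{a,c}$ depends on $\rho_a$, which gives (R1). All clauses are true. With $w=1$, any one primary or auxiliary literal can be made true. This gives (R2) for proper clauses, and (R1) gives it for tautologies.

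For proper $c$, let $\Gamma_c$ contain all coordinates. Let $\Gamma_{\tau_{a'}}$ contain the coordinates outside the supports of the variables apart from $a'$. Apart variables have disjoint supports, so this set contains the support of $a'$.

Now suppose that $a$ is not apart from $a'$. The coordinate $\rho_a$ occurs only in $a$, in its fellow share if there is one, and in auxiliary variables. None of these is apart from $a'$. So $\rho_a\in\Gamma_{\tau_{a'}}$, which proves (R3).

(iii) Fix the coordinates in $T(f_w)$ so that $f_w=0$. This changes no primary function, and the clauses of the circuit now hold without $w$. The functions $f_{e^0}\oplus f_{e^1}$ satisfy $\Phi$ and respect all apart pairs. They meet all demands, because the flags are nonconstant. ■

**Proof of Lemma 12** By (R1) and (R2), every literal of a clause is true at some $h$. The value $\gamma$ differs between two positions iff a literal between them is true. For a fixed assignment to the observed nodes, this gives the following facts.

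- The edges into $C$ and $X$ depend neither on $h$ nor on the realization. The edges $E\to Y$, $C\to W$ and $\ell_C\to W$ are always present.
- All other edges into $Y$ require $E=1$. Then $B\to Y$ is present iff $X=0$. Also, $A\to Y$ is present iff $X=1$, thanks to the two constants.
- At $E=1$, the edge $X\to Y$ is present for some $h$ unless $A$ is the constant equal to $B$. The edge $\lambda\to Y$ is present for some $h$ iff either $X=0,B=1$ or $X=1,A\ne\mathbf 0$. The edge $h_i\to Y$ is present for some $h$ iff $X=1$ and $i\in T(f_{A,C})$.
- The edge $Y\to W$ is present for some $h$. So is $Z\to W$ iff the position is nonzero, and $D_k\to W$ iff flipping $D_k$ changes the position. So is $h_i\to W$ iff the position is 1, 2 or 3 and $i\in\Gamma_C$.

Call a path *basic* if it is one of the following:

- a single edge other than $C\to Y$;
- $\lambda\to C\to W$;
- a path $R\to X\to Y$;
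- a path $R\to Y\to W$ with $R\in\{A,B,E\}$.

In each basic path with two edges, the first edge does not depend on $h$. So the facts above determine the links created by basic paths, with one possible exception: a link between $Y$ and $W$ through some $h_i$. If $C\in S$, that link is determined by (R3). If $C\notin S$ and some $h_i\to Y$ can be present, then $Y$ and $W$ share $\lambda$ anyway. Thus the basic links are computable from the instance alone.

It remains to show that the other paths do not change the table.

*Paths using $C\to Y$.* These start at $C$ or $\lambda$, which can lie only in the sets $\mathrm{an}_s$ of $C,Y,W$. They require $C\notin S$ and a context compatible with $E=1$, $X=1$ and $A\in\mathcal A$. Then $C,Y,W$ already share $\lambda$ through basic paths.

All remaining paths end with $Y\to W$. So $Y\notin S$, and $Y$ and $W$ have a basic link.

*The paths $h_i\to Y\to W$.* These can link only $Y$ and $W$.

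*The path $\lambda\to Y\to W$.* This can also link $C$ and $W$. If $C\notin S$, that link is basic. If $C\in S$, its only possible neighbors are $Y$ and $W$, so it can be bypassed.

*Paths through $X\to Y\to W$.* Here $X,Y\notin S$. Those of $A,B,D_1,D_2$ that lie outside $S$ already reach $W$ by basic paths, for suitable values of $X$ and $Y$. So only a link between $X$ and $W$ could be new. But at the context of the path, $(A,B)$ is false and literal number $D$ of $C$ is true. The two therefore differ, and both $X$ and $W$ read $\ell_C$. This link is basic too. ■

**Proof of Lemma 13** Write $r=(a,b,c,j,x)$ for an assignment to $A,B,C,D,X$. Theorem 4 and the list of edges above give the following entries.

- **(B1)** $E$ is marginally independent of $A,B,C,D_1,D_2,X$. So is $C$ of $B$ and $X$, and so is $Z$ of all other variables except $W$.
- **(B2)** $A\perp Y\mid X=0,b$; $\ B\perp Y\mid X=1,a$; and $D_k\perp Y\mid x,a,b$.
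- **(B3)** $C\perp Y\mid E=1,X=0,b$ holds iff $b=0$.
- **(B4)** $B\perp Y\mid E=0$ and $B\not\perp Y\mid E=1$.
- **(B5)** $A\perp W\mid E=0$ and $B\perp W\mid E=0$. Also $D_k\perp W$ given $E=0$, $y$ and the other bit of $D$, whenever flipping $D_k$ preserves the position.
- **(B6)** $X\perp W\mid a,b,c,j$ if $(a,b)$ is literal number $j$ of $c$.
- **(B7)** $Z\perp W\mid E=0,c,j,y$ holds iff $\mathrm{pos}(j,y)=0$.
- **(B8)** $E\not\perp Y\mid r$ and $E\not\perp W\mid r$.
- **(B9)** $E\perp W\mid r,y$ if $x=0$, or $\mathrm{pos}(j,y)\in\{0,4\}$, or $c=\tau_{a'}$ with $a'$ apart from $a$.

For (B6), the path $X\to Y\to W$ is absent and $X$ does not read $\ell_c$. For (B9), chains from $E$ reach only $Y$ and $C$, unless $Y$ and $W$ share some $h_i$.

Now consider any staged network with these entries in which $C$ does not cause $Y$.

*Step 1: the functions of $Y$.* Put $\alpha_b=Y_{E=1,X=0,b}$ and $\varphi_a=Y_{E=1,X=1,a}$. By (B2) and the hypothesis on $C$, the function $Y_{E=1,r}$ equals $\alpha_b$ if $x=0$, and equals $\varphi_a$ if $x=1$. By (B1) and (B3), the support of the function $C_\emptyset$ meets $T(\alpha_1)$ and misses $T(\alpha_0)$. So $\alpha_0\ne\alpha_1$.

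*Step 2: the functions of $W$.* Put $\omega_{c,p}=W_{E=0,c,j,y}$ for $p=\mathrm{pos}(j,y)$. This is well defined by (B5). Moreover, $W_{E=0,r,y}=\omega_{c,p}$ for all $a,b,x$. Indeed, (B5) lets us change $(a,b)$ to literal number $j$ of $c$. Then (B6) lets us drop $x$, and (B5) lets us drop $a,b$. With (B9) we obtain
$$W_{r,y}=W_{E=1,r,y}=\omega_{c,\mathrm{pos}(j,y)}\qquad\text{when }x=0.\tag{2}$$

*Step 3: disjoint supports.* By (B1), (B4) and Corollary 5(ii), $E$ causes $Y$. So $Y$ does not cause $E$, and $E_{r,y}=E_r$. By (B1) and (B8), $E$ is linked to $Y$ under $r$, and hence under $(r,y)$.

In the cases of (B9), $Y$ is therefore not linked to $W$ under $(r,y)$. Lemma 3(i) and Steps 1 and 2 give
$$T(\omega_{c,p})\cap T(\alpha_b)=\emptyset\quad\text{for all }c,p,b,\tag{3}$$
$$T(\omega_{c,p})\cap T(\varphi_a)=\emptyset\quad\text{if }p\in\{0,4\},\text{ or if }c=\tau_{a'}\text{ with }a'\text{ apart from }a.\tag{4}$$

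*Step 4: distinct functions.* By (B1) and (B7), the support of $Z_\emptyset$ meets $T(\omega_{c,4})$ and misses $T(\omega_{c,0})$. So $\omega_{c,0}\ne\omega_{c,4}$.

Also $\omega_{c,j-1}\neq\omega_{c,j}$ for each $j$. Otherwise, for $x=0$, equation (2) would give $W_r=W_{r,y}$. But $T(E_r)$ meets $T(W_r)$ by (B1) and (B8), and it misses $T(W_{r,y})$ by (B9).

Say that $(c,j)$ is *open* at $u$ if $\omega_{c,j-1}(u)\neq\omega_{c,j}(u)$.

*Step 5: if $(c,j)$ is open at $u$ and $(a,b)$ is literal number $j$ of $c$, then $\varphi_a(u)=\alpha_b(u)$.* Let $s=(E=1,a,b,c,j)$. By (B6) and (2), $W_{s,x,y}=\omega_{c,\mathrm{pos}(j,y)}$ for both $x$. Hence
$$W_{s,x}(u)=\omega_{c,\,\mathrm{pos}(j,\,Y_{s,x}(u))}(u).$$
By (B6), the left side does not vary with $x$. Since $(c,j)$ is open, neither does $Y_{s,x}(u)$. Its two values are $\alpha_b(u)$ and $\varphi_a(u)$.

*Step 6: the functions $f_a$.* Fix the coordinates in $T(\alpha_0)\cup T(\alpha_1)$ so that $\alpha_0$ and $\alpha_1$ take different values. Let $\Omega$ be the resulting product set. Since $Y$ is binary, we can define $f_a(u)$ on $\Omega$ as the unique $b$ with $\varphi_a(u)=\alpha_b(u)$. By Step 5, an open pair $(c,j)$ makes literal number $j$ of $c$ true under these functions.

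Each $(c,j)$ is open somewhere by Step 4, and by (3) it is open somewhere in $\Omega$. Applying this to $(\tau_a,1)$ and $(\tau_a,2)$ shows that $f_a$ is nonconstant.

For each clause $c$, choose values for the coordinates in $T(\omega_{c,0})\cup T(\omega_{c,4})$ at which these two functions differ. For $u\in\Omega$, let $u^c$ be $u$ with these values substituted. By (3) and (4), $u^c\in\Omega$, and every $f_a$ agrees at $u$ and $u^c$. Some $(c,j)$ is open at $u^c$. So $c$ is true at $u$.

Finally, take $c=\tau_a$. The value $f_a(u)$ is determined by which pairs $(c,j)$ are open at $u^c$. Hence $T(f_a)\subseteq\bigcup_pT(\omega_{\tau_a,p})$. If $a'$ is apart from $a$, then by (4) this union misses $T(\varphi_{a'})\supseteq T(f_{a'})$. So apart variables have disjoint supports. ■

## References

E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Proc. UAI*, 1996.

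J. Corander, A. Hyttinen, J. Kontinen, J. Pensar, and J. Väänänen. A logical approach to context-specific independence. *Annals of Pure and Applied Logic*, 170(9):975–992, 2019.

E. Duarte and L. Solus. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271, 2021.

L. Fortnow, J. Rompel, and M. Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134(2):545–557, 1994.

T. C. Fraser. A combinatorial solution to causal compatibility. *Journal of Causal Inference*, 8(1):22–53, 2020.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

W. Günther, O.-I. Popescu, M. Rabel, U. Ninad, A. Gerhardus, and J. Runge. Causal discovery with endogenous context variables. arXiv:2412.04981, 2024.

A. Hyttinen, J. Pensar, J. Kontinen, and J. Corander. Structure learning for Bayesian networks over labeled DAGs. In *Proc. PGM*, PMLR 72:133–144, 2018.

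R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

L. Lovász. Three short proofs in graph theory. *Journal of Combinatorial Theory B*, 19(3):269–271, 1975.

M. Makowski. On the complexity of the conditional independence implication problem with bounded cardinalities. arXiv:2408.02550, 2024.

J. M. Mooij, S. Magliacane, and T. Claassen. Joint causal inference from multiple contexts. *Journal of Machine Learning Research*, 21(99), 2020.

J. Pearl. *Causality*. Cambridge University Press, second edition, 2009.

J. Pensar, H. Nyman, T. Koski, and J. Corander. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. *Data Mining and Knowledge Discovery*, 29(2):503–533, 2015.

G. Peterson, J. Reif, and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications*, 41:957–992, 2001.

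M. Rabel and J. Runge. Context-specific causal graph discovery with unobserved contexts: non-stationarity, regimes and spatio-temporal patterns. arXiv:2511.21537, 2025.

T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington, 2013.

D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18:910–926, 2018.

B. Saeed, S. Panigrahi, and C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. In *Proc. ICML*, 2020.

T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *Proc. UAI*, 2006.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

E. V. Strobl. Causal discovery with a mixture of DAGs. arXiv:1901.09475, 2019.

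S. Tikka, A. Hyttinen, and J. Karvanen. Identifying causal effects via context-specific independence relations. In *Proc. NeurIPS*, 2019.

G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proc. UAI*, 1990.

T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896, 2008.
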